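# A Short Convergence Proof for the *MPyramid-real* and *MTiling-real* Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

Constructive learning algorithms enlarge a network of threshold neurons until it fits the training set. Parekh, Yang and Honavar introduced two such algorithms, *MPyramid-real* and *MTiling-real*, for real-valued attributes and any number of classes, and gave a separate convergence proof for each. We show that the two error-reduction theorems are instances of one lemma, whose proof consists of comparing one coefficient with 1. The remaining theorem, on faithful layers, follows by thresholding single coordinates. The argument needs no case analysis of the output neurons, no estimates of overlaps between hidden representations, and no convex hulls. It also closes two gaps in the original proof for *MTiling-real*.

## 1 Introduction

A constructive algorithm trains a few neurons, freezes them, and adds more if errors remain. A convergence proof must show that progress is possible whatever weights have already been frozen. For *MPyramid-real* and *MTiling-real*, the convergence result of Parekh, Yang and Honavar [5] has three parts:

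- A new pyramid layer can reduce the number of errors (Theorem 1).
- A tiling layer can be enlarged until it distinguishes patterns of different classes (Theorem 2).
- A new tiling layer placed on such a layer can reduce the number of errors (Theorem 3).

We prove all three from the definitions, keeping their numbering.

### 1.1 Earlier Convergence Proofs

Gallant [2] and Mézard and Nadal [4] treated binary inputs and two classes. Their idea, which we also use, is to balance the previous output against a term that favors one misclassified pattern. Saffery and Thornton [7] and Burgess [1] handled real inputs by projecting them onto a curved surface. Śmieja [8] gave a common framework for the early algorithms, based on two mapping theorems.

The closest work is [5] itself. Up to scaling and the choice of constants, our equation (1) is the weight setting used there for the pyramid. For tiling, [5] uses a second weight setting with a separate and longer analysis.

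Other constructions choose the whole network, and so do not address the improvement of an arbitrary frozen one. Rojas [6] builds chains of perceptrons in which the previous output can outweigh the inputs. Hajnal [3] builds networks with two hidden layers by repeatedly splitting sets that contain more than one class. Such splitting is the standard way to grow a decision tree, and we use it for Theorem 2.

### 1.2 Sources of the Simplification

- *Signs suffice.*
  The proofs in [5] compare the net inputs of the correct neuron, the former winner and the remaining neurons, and discuss ties separately. We give every net input the sign of its target, as in the two-class proofs. The competition then needs no analysis.

- *The tiling step is a pyramid step.*
  A pyramid layer needs the squared length of its pattern as an extra input. A tiling layer reads vectors with entries $\pm1$, whose squared length is constant and can be supplied by the bias. Theorem 3 therefore needs no construction or calculation of its own.

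- *Separating two patterns suffices.*
  The faithfulness proof in [5] cuts one pattern off from a whole set, which leads to convex hulls. It is enough to separate one pattern from one other.

Section 2 fixes the definitions. Sections 3 and 4 treat the two algorithms, and Section 5 concludes. The proof is contained in Sections 3.1 and 4.1 and does not depend on the examples.

## 2 Preliminaries

### 2.1 Notation

The training set $S$ is finite. Pattern $q$ has attributes $\mathbf X^q\in\mathbb R^N$ and belongs to one of $M$ classes. Its target $\mathbf C^q\in\{-1,1\}^M$ has its only $1$ in the position of that class.

An assignment of a real vector $\mathbf Z^q$ to each pattern $q$ is a *faithful representation* if $\mathbf Z^q=\mathbf Z^p$ implies $\mathbf C^q=\mathbf C^p$. As in [5], $S$ is assumed to be *non-contradictory*, which means that the vectors $\mathbf X^q$ form a faithful representation.

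Each layer has a designated group of $M$ output neurons. It classifies $q$ correctly if the output of this group is $\mathbf C^q$. We write $e_L$ for the number of patterns misclassified by layer $L$.

### 2.2 Threshold Neurons and Multiclass Discrimination

The *net input* of a neuron is an affine function of its inputs. Choosing the weights and bias is the same as choosing this function.

An *independent* neuron outputs $1$ if its net input is nonnegative and $-1$ otherwise. In a *winner-take-all* group, a neuron outputs $1$ if its net input is strictly the largest in the group and $-1$ otherwise. A tie for first place thus makes every output $-1$.

Under either rule, **a pattern is classified correctly if the net inputs of the group are nonzero and have the signs of its target**. Indeed, the neuron of the correct class is then the only one with positive net input. Our proofs therefore cover both rules. They also cover two classes encoded by a single independent neuron with target $\pm1$.

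## 3 The *MPyramid-real* Algorithm

Each layer of this network is a group of $M$ neurons. On pattern $q$ it receives $\mathbf X^q$, the extra attribute $\|\mathbf X^q\|^2$, and the outputs of all earlier layers. While errors remain, the algorithm adds a layer and trains it with the earlier weights frozen.

### 3.1 Convergence Proof

**Lemma 1** *Suppose that on each pattern $q$ the inputs of a group of $M$ neurons include a vector $\mathbf O^q\in\{-1,1\}^M$ and a faithful representation $\mathbf Z^q$. Suppose also that $\|\mathbf Z^q\|^2$ is either an input or a constant. Then, for any pattern $p$, there are weights with which the group correctly classifies $p$ and every $q$ such that $\mathbf O^q=\mathbf C^q$.*

**Proof:**
Put $d_q=\|\mathbf Z^q-\mathbf Z^p\|^2$. Since $S$ is finite, there is an $\epsilon>0$ such that $\epsilon<d_q<1/\epsilon$ whenever $d_q\ne0$. Let the vector of net inputs be

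$$
\mathbf n^q=\mathbf O^q+\lambda_q\,\mathbf C^p,\qquad \lambda_q=1+\epsilon(\epsilon-d_q). \tag{1}
$$

This is an affine function of the inputs, because $d_q=\|\mathbf Z^q\|^2-2\,\mathbf Z^p\cdot\mathbf Z^q+\|\mathbf Z^p\|^2$ is one. Recall that $\mathbf O^q$ and $\mathbf C^p$ have entries $\pm1$.

If $d_q=0$, then $\lambda_q>1$, so $\mathbf n^q$ has the signs of $\mathbf C^p$, which equals $\mathbf C^q$ by faithfulness. This includes $q=p$.

If $d_q\neq0$, then $0<\lambda_q<1$, so $\mathbf n^q$ has the signs of $\mathbf O^q$. Hence $q$ is classified correctly whenever $\mathbf O^q=\mathbf C^q$. □

**Theorem 1** *Let $L>1$, and let the first $L-1$ layers of an MPyramid-real network have arbitrary weights. If $e_{L-1}>0$, then some choice of weights for layer $L$ gives $e_L<e_{L-1}$.*

**Proof:**
Apply Lemma 1 with $\mathbf Z^q=\mathbf X^q$, with $\mathbf O^q$ the output of layer $L-1$, and with $p$ a pattern misclassified by that layer. □

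With such weights at every step, the network has no errors after at most $e_1+1\le |S|+1$ layers.

### 3.2 Example

Table 1 uses the five patterns and the first-layer outputs of [5, Section 3.2]. The only error is at $\mathbf X^p=(1,1)$, whose target is $(-1,-1,1)$. We take $\epsilon=1/4$. In each row, the only positive net input belongs to the correct class.

Table 1: One Pyramid Step

| $\mathbf X^q$ | Class | $\mathbf O^q$ | $d_q$ | $16\lambda_q$ | $16\,\mathbf n^q$ |
|---|---|---|---|---|---|
| $(0,0)$ | 3 | $(-1,-1,1)$ | $2$ | $9$ | $(-25,-25,25)$ |
| $(0,1)$ | 2 | $(-1,1,-1)$ | $1$ | $13$ | $(-29,3,-3)$ |
| $(1,0)$ | 2 | $(-1,1,-1)$ | $1$ | $13$ | $(-29,3,-3)$ |
| $(1,1)$ | 3 | $(-1,1,-1)$ | $0$ | $17$ | $(-33,-1,1)$ |
| $(0.5,0.5)$ | 1 | $(1,-1,-1)$ | $0.5$ | $15$ | $(1,-31,-1)$ |

## 4 The *MTiling-real* Algorithm

In this network the first layer receives only $\mathbf X^q$, and each later layer receives only the output of the layer below it. The $M$ output neurons of a layer are called its *masters*. A layer may also contain independent *ancillary* neurons, which do not affect the outputs of its masters. The layer is *faithful* if its full output, master and ancillary together, is a faithful representation.

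While errors remain, the algorithm adds ancillary neurons to the top layer until it is faithful, and then starts a new layer of masters.

### 4.1 Convergence Proof

**Theorem 2** *A layer whose input is a faithful representation can be made faithful by adding at most $|S|-1$ ancillary neurons, whatever the weights of its masters. In particular, this holds for the first layer.*

**Proof:**
Suppose patterns $p$ and $q$ of different classes produce the same output. Their inputs differ in some coordinate, say $Z_i^p>Z_i^q$. Add a neuron with net input $Z_i-Z_i^p$. It outputs $1$ on $p$ and $-1$ on $q$, so the number of distinct output vectors of the layer increases. This number lies between $1$ and $|S|$, so after at most $|S|-1$ additions no such pair remains. □

The algorithm in [5] selects an output vector shared by several classes and adds several ancillary neurons at once. The proof applies to each such round, since the pair $p,q$ is arbitrary and additional neurons cannot make distinct outputs equal.

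**Theorem 3** *Let $L>1$, and let the first $L-1$ layers of an MTiling-real network have any weights for which layer $L-1$ is faithful. If $e_{L-1}>0$, then some choice of weights for the masters of layer $L$ gives $e_L<e_{L-1}$.*

**Proof:**
Let $\mathbf Z^q$ be the full output of layer $L-1$ and $\mathbf O^q$ its master part. The entries of $\mathbf Z^q$ are $\pm1$, so $\|\mathbf Z^q\|^2$ is constant. Apply Lemma 1 with $p$ a pattern misclassified by layer $L-1$. □

A faithful layer supplies a faithful input to the next, so Theorems 2 and 3 can be applied alternately. The resulting network has no errors after at most $e_1+1\le|S|+1$ layers.

### 4.2 Examples

Two examples show where the proofs above repair those in the 1998 manuscript of [5]. We have not compared the journal version.

*Ties.* Take the one-dimensional patterns $0,1,-1$, of classes $1,2,3$ respectively. Let the first-layer masters be a winner-take-all group with net inputs $(0,X,-X)$. This layer is already faithful. Its only error is the tie at $X^p=0$.

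Equation (4) of [5] gives master $j$ of the next layer the net input

$$
2C_j^p+3O_j^q+C_j^p\sum_{k\ne j}O_k^pO_k^q .
$$

As Table 2 shows, this corrects $p$ but creates ties at both other patterns, so the number of errors rises from one to two. Equation (1) above, with $\epsilon=1/5$, leaves no errors.

Table 2: One Tiling Step after a Tie

| $X^q$ | Class | $\mathbf Z^q=\mathbf O^q$ | Net inputs from [5] | $25\,\mathbf n^q$ from (1) |
|---|---|---|---|---|
| $0$ | 1 | $(-1,-1,-1)$ | $(1,-7,-7)$ | $(1,-51,-51)$ |
| $1$ | 2 | $(-1,1,-1)$ | $(-1,-1,-5)$ | $(-19,19,-31)$ |
| $-1$ | 3 | $(-1,-1,1)$ | $(-1,-5,-1)$ | $(-19,-31,19)$ |

*Faithfulness.* The proof of Theorem 2 in [5] asserts that if the extreme value of every attribute is tied, then one pattern dominates all others in every attribute. The eight points $(\pm1,\pm2)$ and $(\pm2,\pm1)$ contradict this. Separating one pair at a time requires no dominating pattern.

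## 5 Conclusions

Both algorithms can make progress for the same reason: the squared distance to a chosen pattern is an affine function of the inputs of the new layer. The layer can therefore impose that pattern's target at distance zero and keep the previous signs elsewhere. The pyramid obtains this property from its extra attribute, and the tiling network from the constant length of its hidden vectors.

Exactly as in [5], the theorems assert that suitable weights exist, and convergence of a run presupposes a training routine that finds weights making this progress. The explicit weights above provide one such routine. We make no claim that a heuristic such as the thermal perceptron rule, run for a limited time, always does as well.
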